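\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}

\title{The Hessian Spectrum Determines the Minimax Regret of\\ Nonstationary Nonconvex Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for general nonconvex bandit problems in high dimensions usually concern stationary points. We bound the regret against the \emph{global} minimizer of every round, using one noisy function value per round. Our structural assumption is that the $i$-th largest Hessian eigenvalue of each loss is at most $b_i$. The eigenvectors may vary arbitrarily with the point and the round. When the minimizers have norm at most $R$, we prove that at accuracy $\eps$ the problem behaves like a bandit with $\prod_i(1+R^2b_i/\eps)^{1/2}$ arms. This determines the minimax regret under a function variation budget up to absolute constants, for every sequence $(b_i)$, dimension, horizon and budget. In particular, losses with at most $r$ directions of positive curvature at each point are exactly as hard as losses on $\R^r$. Sublinear regret is possible uniformly in the dimension if and only if $\sum_ib_i<\infty$. The main step is a dimension-free lower bound on the probability that a Gaussian vector with random variance is nearly optimal. Under a budget on the path length of the minimizers the answer is different. The product is replaced by the exponential of the trace, and in high dimensions three positive eigenvalues already force regret of order $T/\log T$, which is tight.
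\end{abstract}

\section{Introduction}
Consider losses $f_t(x)=\E_\xi[F_t(x,\xi)]$ on $\R^d$, for $t=1,\dots,T$, with global minimizers $x_t^*$. In round $t$ a learner chooses $x_t\in\R^d$ and sees the single number $F_t(x_t,\xi_t)$. Its \emph{nonstationary regret} is
\begin{equation}\label{eq:regret}
\Reg_T=\E\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).
\end{equation}
This can be sublinear only if the problem changes slowly. The two usual restrictions bound the total variation of the losses~\cite{BGZ15} or the path length of their minimizers~\cite{GLZ18}.

For general nonconvex losses, the exponent of $T$ in bounds on~\eqref{eq:regret} tends to one as $d$ grows~\cite{HMMR20}. Roy, Balasubramanian, Ghadimi and Mohapatra~\cite{RBGM19} therefore study function values only for weakly quasi-convex and weakly submodular functions. For other losses they measure first- and second-order stationarity. To handle large $d$ they assume sparse gradients, following~\cite{WDBS18,BG22}. They leave open both lower bounds and the dependence on $d$ of their second-order method.

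A more flexible notion of effective dimension is the decay of the Hessian eigenvalues. It reduces or removes the factor $d$ in zeroth-order optimization~\cite{YYFL23,Mal23,PTJ26,Rev26}. Those results concern stationary points, or require a global property such as convexity or the Polyak--\L{}ojasiewicz inequality. Methods for global optimization in high dimensions instead assume that the loss depends on a few \emph{fixed} coordinates~\cite{BB12,TG13} or on a \emph{fixed} subspace~\cite{DKC13,WHZMF16,CMO21}. A bound on eigenvalues supplies no such subspace, because the eigenvectors can turn as $x$ moves.

We show that the eigenvalues alone suffice for global optimization. Suppose that the $i$-th largest eigenvalue of $\nabla^2f_t(x)$ is always at most $b_i$, and that $\|x_t^*\|\le R$. The difficulty of the problem is then described by
\begin{equation}\label{eq:M}
M(\eps)=\prod_{i=1}^d\Big(1+\frac{R^2b_i}{\eps}\Big)^{1/2}.
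\end{equation}

\noindent\textbf{Our Contributions:} Table~\ref{tab} in Section~\ref{sec:table} lists the resulting rates.
\begin{itemize}
\item \textbf{Near-optimal sets.} An explicit isotropic distribution produces an $O(\eps)$-optimal point with probability $\Omega(1/M(\eps))$, and no distribution does better in the worst case (Theorem~\ref{th:hit}). Hence random search is minimax optimal for global minimization, even among methods that see gradients and Hessians. Random embeddings also succeed without a fixed effective subspace.
\item \textbf{Function variation.} With variation budget $W_T$, the minimax regret is $T\min\{1,b_1R^2,\eps\}$ up to absolute constants, where $\eps$ solves $M(\eps)(1+W_T/\eps)=T\eps^2$ (Theorem~\ref{th:D}). No logarithmic factor in $d$ or $T$ is lost. To our knowledge, no dimension-free bound on~\eqref{eq:regret} was known under a condition on Hessian eigenvalues.
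\item \textbf{Path length.} With a path-length budget, we prove upper and lower bounds in which $\exp(R^2\sum_ib_i/\eps)$ replaces $M(\eps)$ (Theorem~\ref{th:S}). They match in high dimensions and for long horizons, unless $b_1+b_2$ dominates the trace. So the same losses can admit regret $T^{1-\Omega(1)}$ under one notion of nonstationarity and only $T/\log T$ under the other.
\end{itemize}

\subsection{Motivating Application}
Online policy search is the application proposed in~\cite{RBGM19}. The vector $x$ holds the parameters of a policy, and $f_t(x)\in[0,1]$ is its expected normalized cost in episode $t$. Running the policy once gives one noisy value. The parameters are numerous and unconstrained, and the cost is nonconvex. Neural network losses are often observed to have only a few large Hessian eigenvalues~\cite{GKX19}, but there is little reason to expect the corresponding directions to stay fixed. Our results say what such spectral information can guarantee about global performance when nothing else is known about the landscape.

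\section{Preliminaries}
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $Z\sim N(0,I_d)$, and $\Delta$ is the Laplacian. The eigenvalues of a symmetric matrix are $\lambda_1\ge\dots\ge\lambda_d$. The letters $c,C$ denote positive absolute constants whose values may change. Fix $R>0$ and a \emph{profile} $b_1\ge\dots\ge b_d\ge0$ with $b_1>0$.

\begin{definition}[Loss class]
$\F$ is the set of $f\in C^2(\R^d)$ that have a global minimizer $x^*$ with $\|x^*\|\le R$ and satisfy
\begin{equation}\label{eq:profile}
\lambda_i(\nabla^2f(x))\le b_i\qquad\text{for all }i\text{ and }x.
\end{equation}
We write $f^*=f(x^*)$.
\end{definition}

Negative curvature is unrestricted. Since $\nabla f(x^*)=0$, every $f\in\F$ satisfies
\begin{equation}\label{eq:taylor}
f(x)-f^*\le\tfrac12b_1\|x-x^*\|^2,\qquad\text{and so}\qquad f(0)-f^*\le\tfrac12b_1R^2 .
\end{equation}

\begin{assumption}[One-point oracle]\label{as:oracle}
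The losses $f_t\in\F$ are fixed in advance, and the $\xi_t$ are independent of each other and of the learner's randomness. Moreover $F_t(x,\xi_t)\in[0,1]$ and $\E F_t(x,\xi_t)=f_t(x)$ for every $x\in\R^d$.
\end{assumption}

\begin{definition}[Uncertainty sets \cite{BGZ15,GLZ18,RBGM19}]
$\mathcal D_T$ consists of the sequences in $\F$ with $\sum_{t<T}\sup_x|f_t(x)-f_{t+1}(x)|\le W_T$. The set $\mathcal S_T$ consists of those that admit minimizers with $\|x_t^*\|\le R$ and $\sum_{t<T}\|x_t^*-x_{t+1}^*\|\le V_T$. We write $\Reg^*(\mathcal D_T)$ and $\Reg^*(\mathcal S_T)$ for the minimax values of~\eqref{eq:regret} over these sets and over all oracles satisfying Assumption~\ref{as:oracle}. The learner knows $T$, $R$, the profile and the budget.
\end{definition}

\begin{example}[Compositions]
Let $f=\ell\circ G$, where $G:\R^d\to\R^r$ is nonlinear with Jacobian $J$. Then $\nabla^2f=J^\top\nabla^2\ell\,J+\sum_j\partial_j\ell\,\nabla^2G_j$. The first term has rank at most $r$, and its range moves with $x$. Suppose its norm is at most $L$ and the second term has profile $(a_i)$. By Weyl's inequality, \eqref{eq:profile} holds with $b_i=L+a_1$ for $i\le r$ and $b_i=a_{i-r}$ for $i>r$.
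\end{example}

\begin{example}[The setting of \cite{RBGM19}]
Let $f\in C^2$ have an $L$-Lipschitz gradient with at most $s$ nonzero entries at each point. In any open set, take a point where the support of $\nabla f$ is largest. The support is constant nearby, so the Hessian there has rank at most $s$. By continuity this holds everywhere. Thus~\eqref{eq:profile} holds with $b_i=L\mathbf 1\{i\le s\}$.
\end{example}

We use three standard tools. A function $G$ is \emph{semiconvex} if $G+K\|\cdot\|^2$ is convex for some $K$. It then has a second-order Taylor expansion almost everywhere, and $\Delta G$ refers to that expansion.

\begin{lemma}\label{lm:heat}
Let $G$ be bounded and semiconvex, with $\Delta G\ge k$ almost everywhere for a bounded measurable function $k$. For all $a\in\R^d$ and $v>0$,
\[
\partial_v\,\E G(a+\sqrt vZ)\ge\tfrac12\E\,k(a+\sqrt vZ).
\]
\end{lemma}
\begin{proof}
The distributional Laplacian of $G$ is a measure with absolutely continuous part $\Delta G$ and nonnegative singular part~\cite[Chapter 6]{EG}. Hence $\int G\Delta\chi\ge\int k\chi$ for all nonnegative $\chi\in C_c^\infty$. Since $G$ and $k$ are bounded, a cutoff extends this to the density $\chi$ of $N(a,vI)$. That density satisfies $\partial_v\chi=\frac12\Delta\chi$.
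\end{proof}

\begin{lemma}\label{lm:shift}
If $G:\R^d\to[0,1]$ is measurable, then $\E G(\sqrt vZ)\ge e^{-\|a\|^2/v}\big(\E G(a+\sqrt vZ)\big)^2$.
\end{lemma}
\begin{proof}
The density of $N(a,vI)$ with respect to $N(0,vI)$ has second moment $e^{\|a\|^2/v}$. Apply Cauchy--Schwarz and $G^2\le G$.
\end{proof}

\begin{lemma}[\cite{AB10}]\label{lm:inf}
For $n$ arms and any fixed sequence of at most $N$ loss vectors in $[0,1]^n$, the bandit algorithm Poly-INF has expected regret at most $C\sqrt{nN}$ against each arm.
\end{lemma}

\section{Probability Bounds for Near-Optimal Sets}\label{sec:hit}
For $\eps>0$, put
\[
D=D(\eps)=\sum_{i=1}^d\frac{R^2b_i}{\eps+R^2b_i}.
\]
Let $\mu_\eps$ be the law of $RZ/\sqrt{2DU}$, where $U$ is uniform on $(0,1)$ and independent of $Z$.

\begin{theorem}\label{th:hit}
\begin{enumerate}
\item[(a)] For every $f\in\F$ and $\eps>0$,
\begin{equation}\label{eq:hit}
\mu_\eps\{f<f^*+\eps\}\ \ge\ \frac{e^{-4D(\eps)}}{8M(\eps)}\ \ge\ \frac1{8M(e^{-8}\eps)} .
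\end{equation}
For this, \eqref{eq:profile} is needed only at points where $f<f^*+\eps$.
\item[(b)] Let $\eps\le b_1R^2/16$. There is a random function $h:\R^d\to[0,1]$ with maximum $1$ such that $\frac12-\frac\eps6h$ always lies in $\F$, and $\PP(h(x)>0)\le2/M(32\eps)$ for every $x\in\R^d$.
\end{enumerate}
\end{theorem}

To prove (a), we widen the near-optimal set by a sup-convolution until a Gaussian finds it easily, and we bound the rate at which its mass grows. Differentiating integrals along this semigroup is an idea of Bobkov, Gentil and Ledoux~\cite{BGL01}. Its effect on Hessians is familiar from the theory of viscosity solutions~\cite{CIL92}. The Gaussian weight contributes an extra term to the growth rate. Randomizing the variance lets us control that term independently of $d$.

Replace $f$ by $(f(R\,\cdot)-f^*)/\eps$. Then $R=\eps=1$, $f^*=0$, and the profile is $\beta_i=R^2b_i/\eps$ in terms of the original parameters. For $\tau>0$ define
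\[
u=(1-f)_+,\qquad u_\tau(y)=\max_x\Big\{u(x)-\frac{\|x-y\|^2}{2\tau}\Big\},\qquad
\Lambda(\tau)=\sum_{i=1}^d\frac{\beta_i}{1+\tau\beta_i}.
\]
We have $0\le u\le u_\tau\le1$ and $u_\tau(x^*)=1$. Every maximizer satisfies $\|x-y\|^2\le2\tau$, so $u_\tau\to u$ pointwise as $\tau\to0$.

\begin{lemma}\label{lm:flow}
For each $\tau>0$, both $u_\tau$ and $u_\tau^2$ are semiconvex. For almost every $y$, we have $\|\nabla u_\tau(y)\|^2\le2/\tau$ and $\Delta u_\tau(y)\ge-\Lambda(\tau)$. The map $\tau\mapsto u_\tau(y)$ is locally Lipschitz, and $\partial_\tau u_\tau=\frac12\|\nabla u_\tau\|^2$ for almost every $(\tau,y)$.
\end{lemma}
\begin{proof}
Let $x$ be a maximizer for $y$, and set $p=(x-y)/\tau$. Using the same $x$ at $y+z$ gives
\[
u_\tau(y+z)\ge u_\tau(y)+p^\top z-\|z\|^2/(2\tau).
\]
Since $0\le u_\tau\le1$, convexity of the square then gives
\[
u_\tau^2(y+z)\ge u_\tau^2(y)+2u_\tau(y)p^\top z-\|z\|^2/\tau .
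\]
So both functions are semiconvex. Also $\nabla u_\tau(y)=p$ wherever the gradient exists, and $\|p\|^2\le2/\tau$.

As a supremum of affine functions of $1/\tau$, the value $u_\tau(y)$ is locally Lipschitz in $\tau$. Wherever its derivative in $\tau$ exists, it equals $\|x-y\|^2/(2\tau^2)=\|p\|^2/2$.

Finally, let $u_\tau$ have a second-order expansion at $y$. If $u_\tau(y)=0$, then $y$ is a minimum and $\Delta u_\tau(y)\ge0$. Otherwise $f(x)<1$. Let $B$ have the eigenvectors of $\nabla^2f(x)$ and the eigenvalues $\beta_i$ in matching order, so that $\nabla^2f(x)\preceq B$. With $A=(I+\tau B)^{-1}$,
\[
u_\tau(y+z)\ge1-f(x+Az)-\frac{\|x+Az-y-z\|^2}{2\tau},
\]
with equality at $z=0$. Comparing Hessians at $z=0$ and using $I-A=\tau BA$, we get
\[
\nabla^2u_\tau(y)\succeq-ABA-\tau B^2A^2=-B(I+\tau B)^{-1}.
\]
The trace of the right side is $-\Lambda(\tau)$, whatever the eigenvectors are.
\end{proof}

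\begin{proof}[Proof of Theorem~\ref{th:hit}]
(a) Let $v_0=1/(2D)$. A sample from $\mu_\eps$ is $X=\sqrt vZ$, where $v$ has density $\rho(v)=v_0/v^2$ on $[v_0,\infty)$. Write $\E_v$ for expectation under $N(0,vI)$, and let $S(\tau)=\E u_\tau(X)$.

\emph{Growth of $S$.} By Lemma~\ref{lm:flow}, $\Delta(u_\tau^2)\ge2\|\nabla u_\tau\|^2-2\Lambda(\tau)u_\tau$ almost everywhere. Lemma~\ref{lm:heat} gives
\begin{equation}\label{eq:energy}
\E_v\|\nabla u_\tau\|^2\le\Lambda(\tau)\,\E_vu_\tau+\partial_v\E_vu_\tau^2 .
\end{equation}
We integrate the last term against $\rho$ by parts. The boundary term at $v_0$ is nonpositive, and the one at infinity vanishes. Since $-\rho'\le2\rho/v_0=4D\rho$ and $u_\tau^2\le u_\tau$,
\[
\int_{v_0}^\infty\rho(v)\,\partial_v\E_vu_\tau^2\,dv\le\int_{v_0}^\infty-\rho'(v)\,\E_vu_\tau^2\,dv\le4D\,S(\tau).
\]
By Lemma~\ref{lm:flow} and Fubini's theorem, $S$ is locally Lipschitz and, for almost every $\tau$,
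\[
S'(\tau)=\tfrac12\E\|\nabla u_\tau(X)\|^2\le\big(\tfrac12\Lambda(\tau)+2D\big)S(\tau).
\]
Now $\int_0^1\Lambda=\sum_i\log(1+\beta_i)$, and $S(\tau)\to\E u(X)$ as $\tau\to0$. Gr\"onwall's inequality yields
\begin{equation}\label{eq:growth}
S(1)\le e^{2D}\prod_i(1+\beta_i)^{1/2}\;\E u(X).
\end{equation}

\emph{Size of $S(1)$.} We have $\Lambda(1)=D$ and $u_1(x^*)=1$. For $v\in[v_0,2v_0]$, Lemma~\ref{lm:heat} therefore gives
\[
\E u_1(x^*+\sqrt vZ)\ge1-vD/2\ge\tfrac12 .
\]
As $\|x^*\|\le1$, Lemma~\ref{lm:shift} gives $\E_vu_1\ge e^{-2D}/4$. The interval $[v_0,2v_0]$ has probability $1/2$, so $S(1)\ge e^{-2D}/8$.

Combining this with~\eqref{eq:growth} and $u\le\mathbf 1\{f<1\}$ proves the first inequality of~\eqref{eq:hit}. For the second, put $s_i=\beta_i/(1+\beta_i)$. By convexity of the exponential,
\[
(1+\beta_i)e^{8s_i}\le(1+\beta_i)\big(1+(e^8-1)s_i\big)=1+e^8\beta_i .
\]
Multiply over $i$ and take square roots.

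\medskip
(b) We return to the original scale, with $\beta_i=R^2b_i/\eps$ and $B=\mathrm{diag}(\beta_i)$. Let $k\ge1$ be the number of $i$ with $\beta_i\ge16$. Draw a Haar orthogonal matrix $Q$. Independently, draw $a$ uniformly from $\{a\in\R^k:\frac12\le\|a\|\le1\}$ and pad it with zeros. Set
\[
z=Qx/R,\qquad q=\sum_i\beta_i(z_i-a_i)^2,\qquad h(x)=(1-q)_+^3 .
\]
Then $h$ is $C^2$ and equals $1$ at the point $RQ^\top a$, which has norm at most $R$. Where $q<1$,
\[
\nabla_z^2h=6(1-q)\nabla q\nabla q^\top-6(1-q)^2B,\qquad\nabla q\nabla q^\top\preceq4qB.
\]
Hence $-6B\preceq\nabla_z^2h\preceq6B$, and $\frac12-\frac\eps6h\in\F$.

Fix $x$ and suppose $h(x)>0$. The first $k$ coordinates of $z$ are within distance $1/4$ of $a$, so their norm is at least $1/4$. In particular $x\ne0$, and
\begin{equation}\label{eq:cone}
\sum_{i>k}\beta_iz_i^2\le16\sum_{i\le k}z_i^2 .
\end{equation}
This event depends only on the direction of $z$, which is distributed as the direction of $Z$. Its probability is thus at most
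\[
\E\exp\Big(\frac14\sum_{i\le k}Z_i^2-\frac1{64}\sum_{i>k}\beta_iZ_i^2\Big)=2^{k/2}\prod_{i>k}\Big(1+\frac{\beta_i}{32}\Big)^{-1/2}.
\]
Given $Q$, the vector $a$ must also lie in a fixed ellipsoid with semi-axes $\beta_i^{-1/2}$, $i\le k$. The shell fills at least half of the unit ball, so this has probability at most $2\prod_{i\le k}\beta_i^{-1/2}$. Multiply the two bounds and use $\beta_i/2\ge1+\beta_i/32$ for $i\le k$.
\end{proof}

The theorem determines the oracle complexity of global minimization over $\F$, up to absolute constants in the accuracy and in the number of queries.

\begin{corollary}[Random search]\label{cor:search}
\begin{enumerate}
\item[(a)] For $\eps\le b_1R^2$ there is a random set $\mathcal A$ of at most $CM(\eps)$ points such that $\E\min_{\mathcal A}f-f^*\le C\eps$ for every $f\in\F$.
\item[(b)] Let $\eps\le b_1R^2/16$. Any randomized algorithm that sees exact values, gradients and Hessians at no more than $M(32\eps)/4-1$ points has expected error at least $\eps/12$ on some $f\in\F$.
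\end{enumerate}
\end{corollary}
\begin{proof}
(a) Put the origin in $\mathcal A$. For each $j\ge0$ with $2^j\eps\le b_1R^2$, add $\lceil8(j+1)M(2^j\eps)\rceil$ independent samples from $\mu_{e^82^j\eps}$. The first factor of~\eqref{eq:M} shows that $M(2\eta)\le\sqrt{3/4}\,M(\eta)$ for $\eta\le b_1R^2$. Hence $|\mathcal A|\le CM(\eps)$.

By~\eqref{eq:hit}, level $j$ contains no point with error below $e^82^j\eps$ with probability at most $e^{-(j+1)}$. If all levels fail, use the origin and~\eqref{eq:taylor}. The expected error is at most $e^8\eps\sum_{j\ge0}(2/e)^j\le C\eps$.

(b) Run the algorithm on the constant function $\frac12$, and draw $h$ from Theorem~\ref{th:hit}(b) independently. With probability at least $1/2$, $h$ vanishes at all queries and at the output. Its first two derivatives then vanish there too. On this event the run on $\frac12-\frac\eps6h$ is identical, and its error is $\eps/6$.
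\end{proof}

The next corollary reduces the dimension to a polynomial in $\log M$. The use of hypercontractivity to study random subspaces goes back to Klartag and Regev~\cite{KR11}.

\begin{corollary}[Random embeddings]
Let $f\in\F$, $\eta\in(0,1)$ and $\Gamma=\log(8M(e^{-8}\eps))$. With probability at least $1-\eta$, the span of $15\lceil\Gamma^2\rceil\lceil\log(1/\eta)\rceil$ independent standard Gaussian vectors contains a point with $f<f^*+\eps$.
\end{corollary}
\begin{proof}
By~\eqref{eq:hit}, for some $v$ the set $A=\{z:f(\sqrt vz)<f^*+\eps\}$ has Gaussian measure $p\ge e^{-\Gamma}$. Let $G$ be a standard Gaussian $d\times k$ matrix with $k=\lceil\Gamma^2\rceil$. Let $\theta,\theta'$ be independent uniform unit vectors in $\R^k$, and put $Y=\PP(G\theta\in A\mid G)$. Then $\E Y=p$.

Given $\theta$ and $\theta'$, the vectors $G\theta$ and $G\theta'$ have correlation $\varrho=\theta^\top\theta'$. By Gaussian hypercontractivity~\cite{OD14}, both lie in $A$ with probability at most $p^{2/(1+|\varrho|)}\le p^2e^{2\Gamma|\varrho|}$. Since $\E e^{s\varrho}\le e^{s^2/(2k)}$, we get $\E Y^2\le2e^2p^2\le15p^2$. Thus $\PP(Y>0)\ge1/15$. Apply this to disjoint groups of $k$ vectors.
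\end{proof}

\section{Nonstationary Regret Bounds under Function Variation}
Algorithm~\ref{alg} runs a finite-armed bandit algorithm on randomly drawn points and restarts it periodically, as in~\cite{BGZ14}. It makes no attempt to estimate a gradient, a Hessian or a subspace.

\begin{algorithm}[h]
\caption{Restarted Bandit on Random Points}\label{alg}
{\bf Input:} Horizon $T$, accuracy $\eps\le1$, and the law of a random set $\mathcal A\subset\R^d$ of $n$ points.\\
{\bf Draw} $\mathcal A$, and split the rounds into consecutive blocks of length $N=\lceil n/\eps^2\rceil$ (the last may be shorter).\\
{\bf for} each block {\bf do}\\
\hspace*{1em} Run a new copy of Poly-INF with arms $\mathcal A$ and observed losses $F_t(x_t,\xi_t)$.\\
{\bf end for}
\end{algorithm}

For a block $I$, let $G_I=|I|^{-1}\sum_{t\in I}(f_t-f_t^*)$. Condition on $\mathcal A$ and on the noise, and apply Lemma~\ref{lm:inf} against the minimizer of $G_I$ in $\mathcal A$. Since $\sqrt{nN}\le\eps N$, this gives
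\begin{equation}\label{eq:master}
\Reg_T\le C\eps(T+N)+\sum_I|I|\;\E\min_{\mathcal A}G_I .
\end{equation}

\begin{theorem}\label{th:D}
Let $\eps_{\mathcal D}$ be the unique positive solution of
\[
M(\eps)\Big(1+\frac{W_T}\eps\Big)=T\eps^2 .
\]
For all $d$, $T$, $R$, $W_T\ge0$ and every profile,
\[
c\,T\min\{1,b_1R^2,\eps_{\mathcal D}\}\ \le\ \Reg^*(\mathcal D_T)\ \le\ C\,T\min\{1,b_1R^2,\eps_{\mathcal D}\}.
\]
\end{theorem}

The lower bound uses the following form of the change-of-measure argument of~\cite{ACFS02}. The variable $\zeta$ is needed only in Section~\ref{sec:S}.

\begin{lemma}\label{lm:lower}
Let $\Theta$ and $\zeta$ be independent. Let $h_{\Theta,\zeta}$ be a function maximized at a point $x_\Theta$ that does not depend on $\zeta$. Suppose that $\bar h_\Theta=\E_\zeta h_{\Theta,\zeta}$ satisfies
\[
0\le\bar h_\Theta\le1,\qquad\bar h_\Theta(x_\Theta)=1,\qquad\sup_x\E\bar h_\Theta(x)\le p\le\tfrac14 .
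\]
Let $0<\delta\le\frac14$ satisfy $\delta|h_{\Theta,\zeta}|\le\frac12$, and let $J\ge32T\delta^2p$ be a positive integer. Draw a new $\Theta$ every $\lceil T/J\rceil$ rounds and a new $\zeta$ every round. Set $f_t=\frac12-\delta h_{\Theta,\zeta}$, with Bernoulli feedback. Then every algorithm has expected regret at least $T\delta/2$.
\end{lemma}
\begin{proof}
After averaging over $\zeta$, the feedback at $x$ is Bernoulli with mean $\frac12-\delta\bar h_\Theta(x)$. The expected regret of round $t$ is $\delta(1-\E\bar h_\Theta(x_t))$.

Condition on the learner's randomness and on the history before the current $\Theta$ was drawn. Then $x_t$ is a function of at most $T/J$ feedback bits. Let $P$ be the joint law of these bits and $\Theta$. Let $P_0$ be the law in which the bits are fair coins independent of $\Theta$. Under $P_0$ every query is independent of $\Theta$, so $\bar h_\Theta$ has mean at most $p$ at that query.

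For $0\le a\le\frac14$, the Bernoulli relative entropy satisfies $\mathrm{kl}(\frac12,\frac12-a)\le4a^2$. The chain rule gives $\mathrm{KL}(P_0\|P)\le4\delta^2pT/J\le\frac18$. By Pinsker's inequality, $\E\bar h_\Theta(x_t)\le p+\frac14\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:D}]
\emph{Upper bound.} By~\eqref{eq:taylor}, always playing the origin costs at most $T\min\{1,b_1R^2\}$. So we may assume $\eps:=\eps_{\mathcal D}\le\min\{1,b_1R^2\}$. Run Algorithm~\ref{alg} with the set of Corollary~\ref{cor:search}(a). Then $N\le CM(\eps)/\eps^2$, and the equation for $\eps$ gives $N\le CT$ and $NW_T\le C\eps T$.

Let block $I$ start at $t_0$ and contain variation $W_I$. Then $G_I\le f_{t_0}-f_{t_0}^*+2W_I$, so $\E\min_{\mathcal A}G_I\le C\eps+2W_I$. Now~\eqref{eq:master} gives $\Reg_T\le C\eps T+2NW_T\le C\eps T$.

\emph{Lower bound.} Put $\bar\eps=\min\{1,b_1R^2,\eps_{\mathcal D}\}$, $\eps=\bar\eps/2048$ and $\delta=\eps/6$. Let $\Theta$ index the random function $h$ of Theorem~\ref{th:hit}(b), with $p=2/M(32\eps)$. We have $p\le\frac14$ because $M(32\eps)\ge\sqrt{65}$.

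Take $J=1+\lfloor W_T/\delta\rfloor\ge\frac12(1+W_T/\bar\eps)$. The losses of Lemma~\ref{lm:lower} change at most $J-1$ times, each time by at most $\delta$, so they lie in $\mathcal D_T$. Since $\bar\eps\le\eps_{\mathcal D}$, we have $T\bar\eps^2\le M(\bar\eps)(1+W_T/\bar\eps)$. Therefore
\[
32T\delta^2p\le64\Big(\frac\delta{\bar\eps}\Big)^2\frac{T\bar\eps^2}{M(\bar\eps)}\le128\Big(\frac\delta{\bar\eps}\Big)^2J\le J .
\]
Lemma~\ref{lm:lower} gives regret at least $T\delta/2=cT\bar\eps$.
\end{proof}

\begin{corollary}\label{cor:rank}
\begin{enumerate}
\item[(a)] Let $b_i=L\mathbf 1\{i\le r\}$ and $K=LR^2$. For every $d\ge r$, up to absolute constants,
\[
\Reg^*(\mathcal D_T)\asymp\min\Big\{T,\ KT,\ K^{\frac r{r+4}}T^{\frac{r+2}{r+4}}+K^{\frac r{r+6}}T^{\frac{r+4}{r+6}}W_T^{\frac2{r+6}}\Big\}.
\]
\item[(b)] Fix $R$ and an infinite profile, use its first $d$ terms in dimension $d$, and let $W_T=o(T)$. Then $\sup_d\Reg^*(\mathcal D_T)=o(T)$ if and only if $\sum_ib_i<\infty$.
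\end{enumerate}
\end{corollary}
\begin{proof}
(a) For $\eps\le K$ we have $(K/\eps)^{r/2}\le M(\eps)\le(2K/\eps)^{r/2}$. Substitute this into the equation for $\eps_{\mathcal D}$.

(b) For fixed $\eps$, the product~\eqref{eq:M} is bounded in $d$ exactly when $\sum_ib_i<\infty$. In that case $\eps_{\mathcal D}\to0$ as $T\to\infty$, uniformly in $d$. Otherwise $\eps_{\mathcal D}\to\infty$ as $d\to\infty$, for each $T$.
\end{proof}

\begin{remark}
The high-dimensional bound of \cite[Theorem 3.2]{RBGM19} over $\mathcal D_T$ is polynomial in the sparsity and in $\log d$, but it controls only the size of the gradients. Corollary~\ref{cor:rank}(a) controls the gap to the global minimum. Its exponent depends on $r$, as it must already when $d=r$.
\end{remark}

\begin{remark}
It matters that the learner may query all of $\R^d$, as the Gaussian gradient estimators of~\cite{RBGM19} do. A loss with a rank-one Hessian can be constant on the halfspace $\theta^\top x\le R/2$, for a random unit vector $\theta$. A query of norm at most $R$ leaves this halfspace with probability at most $e^{-d/8}$. Samples from $\mu_\eps$ have norm of order $R\sqrt{d/D}$.
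\end{remark}

\section{Nonstationary Regret Bounds under Path Length}\label{sec:S}
In $\mathcal S_T$ the losses may change completely between rounds, provided their minimizers move little. The learner then faces averages of losses. Averaging preserves a bound on the trace of the Hessian, but it does not preserve the profile. We show that the learner cannot recover this lost structure.

\begin{theorem}\label{th:S}
For $H>0$, let $\eps_{\mathcal S}(H)$ be the unique positive solution of
\[
e^{HR^2/\eps}\Big(1+\frac{V_T}R\Big)=T\eps^2 .
\]
\begin{enumerate}
\item[(a)] For every $d$, $\ \Reg^*(\mathcal S_T)\le CT\min\{1,\,b_1R^2,\,\eps_{\mathcal S}(\sum_{i\ge1}b_i)\}$.
\item[(b)] If $d\ge10\log T+31$ and $b_3>0$, then $\ \Reg^*(\mathcal S_T)\ge cT\min\{1,\,b_3R^2,\,\eps_{\mathcal S}(\sum_{i\ge3}b_i)\}$.
\item[(c)] If $d\ge10\log T+31$, the minimax regret is at least $cT\min\{1,\,b_2R^2/\log^2(eT)\}$, even when $V_T=0$ and each loss depends on only two linear forms.
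\end{enumerate}
\end{theorem}

Both lower bounds use the following setup. Draw a Haar orthogonal matrix $Q$, and write $z=Qx/R=(z_1,y)$ with $y\in\R^{d-1}$. Fix a smooth $\psi:\R\to[0,1]$ supported in $(\frac12,\frac32)$ with $\psi(1)=1$.

\begin{lemma}\label{lm:cap}
For every $x$ and $0<a\le d-1$, we have $\PP\big(z_1>\frac12,\ \|y\|^2<(d-1)/a\big)\le e^{-a/10}$.
\end{lemma}
\begin{proof}
We may assume $x\ne0$. Then $\theta=z/\|z\|$ is uniform on the sphere. On the event, $\theta_1>0$ and $\theta_1^2\ge a/(a+4(d-1))\ge a/(5d)$. Use the cap bound $\PP(\theta_1\ge s)\le e^{-ds^2/2}$ of~\cite{Ball97}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:S}]
(a) Let $H=\sum_ib_i$. As before, we may assume $\eps:=\eps_{\mathcal S}(H)\le\min\{1,b_1R^2\}$. Then $m=HR^2/\eps\ge1$. Put $v=4R^2/m$. Let $\mathcal A$ consist of the origin and $\lceil4me^{m/4}\rceil$ samples from $N(0,vI)$. Its size $n$ satisfies $mn\le Ce^m$. By the equation for $\eps$,
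\begin{equation}\label{eq:N}
mN(1+V_T/R)\le CT .
\end{equation}

Let block $I$ contain path length $V_I$, and let $a$ be its first minimizer. By~\eqref{eq:taylor},
\[
G_I(a)\le\tfrac12b_1\min\{V_I,2R\}^2\le b_1RV_I\le m\eps V_I/R,\qquad G_I(0)\le m\eps .
\]
Since $\Delta G_I\le H$, Lemma~\ref{lm:heat} applied to $-G_I$ gives $\E G_I(a+\sqrt vZ)\le G_I(a)+2\eps$. As $G_I\ge0$, Markov's inequality and Lemma~\ref{lm:shift} show that each sample satisfies $G_I\le2G_I(a)+4\eps$ with probability at least $e^{-m/4}/4$. All samples fail with probability at most $e^{-m}$, and then we use the origin. Hence
\[
\E\min_{\mathcal A}G_I\le2m\eps V_I/R+5\eps .
\]
Inserting this and~\eqref{eq:N} into~\eqref{eq:master} gives $\Reg_T\le C\eps T$.

\medskip
(b) Now let $H=\sum_{i\ge3}b_i$, and put
\[
\bar\eps=\min\{1,b_3R^2,\eps_{\mathcal S}(H)\},\qquad m=\min\{HR^2/\bar\eps,\ \log T\},\qquad\omega^2=10m+20 .
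\]
Since $\bar\eps\le1$ and $HR^2/\bar\eps\ge1$, we have
\begin{equation}\label{eq:omega}
T\bar\eps^2\le e^m(1+V_T/R),\qquad\omega^2\le30HR^2/\bar\eps,\qquad\omega^2\le d-1 .
\end{equation}

\emph{Construction.} Let $\zeta=(o_3,\dots,o_d)$ be a uniformly random orthonormal family in $\R^{d-1}$. With $\varphi(s)=s^2/(1+s^2)$, define
\[
g_\zeta(y)=\sum_{i=3}^d\frac{b_i}H\,\varphi(\omega\,o_i^\top y),\qquad\bar g=\E_\zeta g_\zeta .
\]
Both functions take values in $[0,1]$, and $\bar g$ is a nondecreasing function of $\|y\|$. When $\|y\|^2=(d-1)/\omega^2$, the variable $Y=(\omega o_i^\top y)^2$ has $\E Y=1$ and $\E Y^2\le3$. By Cauchy--Schwarz, $\E\frac Y{1+Y}\ge(\E Y)^2/\E[Y(1+Y)]\ge\frac14$. So $\bar g\ge\frac14$ at this radius and beyond.

Fix a smooth, positive, nonincreasing function $A$ on $[0,1]$ with $sA(s)\le1$, and with equality for $s\ge\frac14$. Set $\Theta=Q$ and
\[
h_{\Theta,\zeta}(x)=\psi(z_1)\big(1-A(\bar g(y))\,g_\zeta(y)\big).
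\]
We have $|h_{\Theta,\zeta}|\le C$. The maximum is $1$, attained at $z=(1,0)$, which corresponds to a point $x_\Theta$ of norm $R$. The average $\bar h_\Theta=\psi(z_1)(1-A(\bar g)\bar g)$ lies in $[0,1]$. It vanishes unless $z_1>\frac12$ and $\|y\|^2<(d-1)/\omega^2$. By Lemma~\ref{lm:cap}, we may take $p=e^{-m-2}$ in Lemma~\ref{lm:lower}.

\emph{Curvature.} We claim that $f=\frac12-\delta h_{\Theta,\zeta}$ lies in $\F$ for $\delta=c\bar\eps$ with $c$ small. Put $\kappa=\omega^2b_3/H$. Since $|\varphi'|\le1$ and $|\varphi''|\le2$, both $g_\zeta$ and $\bar g$ have gradient norm at most $\sqrt\kappa$ and Hessian norm at most $2\kappa$. By~\eqref{eq:omega} and $\bar\eps\le b_3R^2$,
\[
\|\nabla_z^2h_{\Theta,\zeta}\|\le C(1+\kappa)\le Cb_3R^2/\bar\eps .
\]
So $\|\nabla^2f\|\le b_3$, which gives~\eqref{eq:profile} for $i\le2$.

Next take a direction $(0,w)$ with $w\perp y$. The function $s\mapsto\bar g(y+sw)$ has a minimum at $0$, so $\partial_w\bar g=0$ and $\partial_w^2\bar g\ge0$. Using $A'\le0$, $g_\zeta\ge0$ and~\eqref{eq:omega},
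\[
-\partial_w^2h_{\Theta,\zeta}=\psi(z_1)\big(A'(\bar g)\,g_\zeta\,\partial_w^2\bar g+A(\bar g)\,\partial_w^2g_\zeta\big)\le\frac{60A(0)R^2}{\bar\eps}\sum_{j\ge3}b_j(o_j^\top w)^2 .
\]
For $i\ge3$, require also that $w$ be orthogonal to $o_3,\dots,o_{i-1}$. These directions form a subspace of codimension at most $i-1$ in $\R^d$. On the corresponding subspace of $x$-space, the Rayleigh quotient of $\nabla^2f$ is at most $60A(0)(\delta/\bar\eps)b_i\le b_i$. The Courant--Fischer theorem proves the claim.

\emph{Regret.} Take $J=1+\lfloor V_T/(2R)\rfloor\ge\frac13(1+V_T/R)$. The minimizer $x_\Theta$ moves at most $J-1$ times, each time by at most $2R$, so the losses lie in $\mathcal S_T$. By~\eqref{eq:omega}, $32T\delta^2p\le96c^2J\le J$. Lemma~\ref{lm:lower} gives the bound.

\medskip
(c) Assume $b_2>0$, and let $\omega=10\log T+30$ and $a(\zeta)=2/(1+\|\zeta\|^2/\omega^2)$. Let $\zeta\in\R^{d-1}$ have density $1/a$ with respect to $N(0,\frac{\omega^2}{d-1}I)$. Using random cosines as in~\cite{RR07}, set
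\[
h_{\Theta,\zeta}(x)=a(\zeta)\,\psi(z_1)\cos(\zeta^\top y),\qquad\text{so that}\qquad\bar h_\Theta(x)=\psi(z_1)\exp\Big(-\frac{\omega^2\|y\|^2}{2(d-1)}\Big).
\]
Each $h_{\Theta,\zeta}$ depends on two linear forms, is bounded by $2$ in absolute value, and is maximized at $z=(1,0)$. Its Hessian in $z$ has norm at most $Ca(\zeta)(1+\|\zeta\|^2)\le C\omega^2$. Thus $\frac12-\delta h_{\Theta,\zeta}\in\F$ for $\delta=c\min\{1,b_2R^2/\omega^2\}$.

Lemma~\ref{lm:cap} with parameter $\omega$ gives $\E\bar h_\Theta(x)\le e^{-\omega/10}+e^{-\omega/2}\le1/(4T)$. Apply Lemma~\ref{lm:lower} with $J=1$.
\end{proof}

\begin{remark}
Let $R=1$ and $b_i=\mathbf 1\{i\le r\}$, with $3\le r\le d$ and $d\ge10\log T+31$. If the loss is fixed, the minimax regret is of order $T^{(r+2)/(r+4)}$. If only its minimizer is fixed, the order is $T\min\{1,r/\log T\}$. The losses in part (b) may have many negative eigenvalues. Part (c) shows that a gap remains when the Hessians have rank two.
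\end{remark}

\begin{remark}
The proof of part (a) uses~\eqref{eq:profile} only through $\Delta f_t\le H$ and $\lambda_1(\nabla^2f_t)\le b_1\le H$. The $\ell_\infty$-smoothness assumed in \cite[Theorem 3.2]{RBGM19} gives $w^\top\nabla^2f_t\,w\le L_G\|w\|_\infty^2$. Averaging over sign vectors $w$ shows that both conditions hold with $H=b_1=L_G$. For bounded $C^2$ losses with bounded minimizers and $V_T=o(T)$, this smoothness alone gives sublinear regret~\eqref{eq:regret} uniformly in $d$. Neither sparsity nor weak quasi-convexity is needed.
\end{remark}

\section{Discussion}
Upper bounds on Hessian eigenvalues control global optimization through the product $M(\eps)$, with no condition on the eigenvectors. This gives the minimax regret under function variation for every profile. Under path length, the trace takes over that role.

Several questions remain. (i) Our algorithm uses the profile, the radius and the budget, and we do not know the price of adapting to them. (ii) For Hessians of bounded rank in $\mathcal S_T$, we have only placed the high-dimensional regret between $T/\log^2T$ and $T/\log T$. (iii) Our regret lower bounds concern one noisy value per round. Several values that share one noise sample may allow smaller regret, although Corollary~\ref{cor:search}(b) still limits how quickly a minimizer can be found.

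\begin{thebibliography}{99}\small
\bibitem{AB10} J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{JMLR}, 2010.
\bibitem{ACFS02} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{BG22} K. Balasubramanian and S. Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high dimensionality, and saddle points. \emph{Found. Comput. Math.}, 2022.
\bibitem{Ball97} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{BB12} J. Bergstra and Y. Bengio. Random search for hyper-parameter optimization. \emph{JMLR}, 2012.
\bibitem{BGZ14} O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. \emph{NeurIPS}, 2014.
\bibitem{BGZ15} O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. \emph{Oper. Res.}, 2015.
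\bibitem{BGL01} S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 2001.
\bibitem{CMO21} C. Cartis, E. Massart and A. Otemissov. Global optimization using random embeddings. arXiv:2107.12102, 2021.
\bibitem{CIL92} M. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. AMS}, 1992.
\bibitem{DKC13} J. Djolonga, A. Krause and V. Cevher. High-dimensional Gaussian process bandits. \emph{NeurIPS}, 2013.
\bibitem{EG} L. C. Evans and R. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{GLZ18} X. Gao, X. Li and S. Zhang. Online learning with non-convex losses and non-stationary regret. \emph{AISTATS}, 2018.
\bibitem{GKX19} B. Ghorbani, S. Krishnan and Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. \emph{ICML}, 2019.
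\bibitem{HMMR20} A. H\'eliou, M. Martin, P. Mertikopoulos and T. Rahier. Online non-convex optimization with imperfect feedback. arXiv:2010.08496, 2020.
\bibitem{KR11} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem{Mal23} S. Malladi, T. Gao, E. Nichani, A. Damian, J. Lee, D. Chen and S. Arora. Fine-tuning language models with just forward passes. \emph{NeurIPS}, 2023.
\bibitem{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PTJ26} Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
\bibitem{RR07} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{Rev26} Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
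\bibitem{RBGM19} A. Roy, K. Balasubramanian, S. Ghadimi and P. Mohapatra. Multi-point bandit algorithms for nonstationary online nonconvex optimization. arXiv preprint, July 2019.
\bibitem{TG13} H. Tyagi and B. G\"artner. Continuum armed bandit problem of few variables in high dimensions. arXiv:1304.5793, 2013.
\bibitem{WDBS18} Y. Wang, S. Du, S. Balakrishnan and A. Singh. Stochastic zeroth-order optimization in high dimensions. \emph{AISTATS}, 2018.
\bibitem{WHZMF16} Z. Wang, F. Hutter, M. Zoghi, D. Matheson and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. \emph{JAIR}, 2016.
\bibitem{YYFL23} P. Yue, L. Yang, C. Fang and Z. Lin. Zeroth-order optimization with weak dimension dependency. \emph{COLT}, 2023.
\end{thebibliography}

\section{Table of Minimax Rates}\label{sec:table}
Table~\ref{tab} evaluates Theorems~\ref{th:D} and~\ref{th:S} for $R=1$ and $d\ge10\log T+31$. We write $T_W=T/(1+W_T)$ and $T_V=T/(1+V_T)$, and assume both are at least $e$. In the relevant range of $\eps$, the second row uses $\log M(\eps)=\frac14\log^2(1/\eps)+O(\log(e/\eps))$. The third uses $\log M(\eps)\asymp\eps^{-1/\alpha}$, and its constants depend on $\alpha$. The constants in the last row depend on $b_1$.

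\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Profile & Function variation $\mathcal D_T$ & Path length $\mathcal S_T$\\
\hline\hline
$b_i=\mathbf 1\{i\le r\}$, $3\le r\le d$ & $T^{\frac{r+2}{r+4}}+T^{\frac{r+4}{r+6}}W_T^{\frac2{r+6}}$ & $T\min\{1,r/\log T_V\}$\\
\hline
$b_i=e^{-i}$ & $T\exp(-2\sqrt{\log T_W})$ & $T/\log T_V$\\
\hline
$b_i=i^{-\alpha}$, $\alpha>1$ & $T/(\log T_W)^\alpha$ & $T/\log T_V$\\
\hline
$\sum_ib_i=\infty$, $d\to\infty$ & $T$ & $T$\\
\hline
\end{tabular}
\caption{Minimax regret against the global minimizers, with one noisy value per round. Each entry is both an upper and a lower bound, up to constants.}
\label{tab}
\end{table}

\end{document}
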